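# Combinatorial Pure Exploration for Dueling Bandits without the Sum over Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial pure exploration for dueling bandits (CPE-DB), a learner must identify the Condorcet winner among the maximum matchings of a bipartite graph with $m$ edges, using noisy duels between edges at the same position. The bounds of Chen, Du, Huang and Zhao (2020) contain a sum over all comparable pairs of edges. They asked for an efficient algorithm with smaller sample complexity and for a matching lower bound. We give a polynomial-time algorithm that is correct with probability $1-\delta$ and uses $O(\rho^*\ln(1/\delta))+\tilde O(\gamma^*+\rho^*+m)$ duels in expectation. Here $\rho^*$ and $\gamma^*$ are the variance and Gaussian-width complexities of the numerical bandit problem defined by the winner's own comparisons. No transitivity is assumed. Both terms can be polynomially smaller than the earlier ones. On the complete graph with $\ell$ candidates, $\ell$ positions and gap $\varepsilon$, the bound falls from $\tilde O(\ell^5/\varepsilon^2)$ to a nearly optimal $\tilde O(\ell^2/\varepsilon^2)$. For small gaps, on every graph, we show that the coefficient $\rho^*$ is optimal up to a universal constant among bounds that depend only on the winner's comparisons.

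## 1 Introduction

Pure exploration in multi-armed bandits asks how many samples are needed to identify an optimal decision with a prescribed confidence. In the combinatorial version (CPE-MAB) of Chen et al. (2014), a decision is a set of arms, such as a matching, and each sample is a numerical reward. Chen et al. (2020) introduced the counterpart with preference feedback, CPE-DB. Candidates are to be assigned to $\ell$ positions, a sample compares two candidates for one position, and a Condorcet winner is an assignment that beats every other assignment on average over the positions.

They gave two algorithms for this task. CAR-Cond uses $\tilde O(H_{\rm pair})\ln(1/\delta)$ duels with high probability. CAR-Parallel uses
$$O(H_{\rm ver}\ln(1/\delta))+\tilde O(H_{\rm pair})$$
duels in expectation. The quantity $H_{\rm ver}$ sums inverse squared gaps over edges, and the larger quantity $H_{\rm pair}$ sums them over comparable *pairs* of edges. Their lower bound, proved for a special class of instances, leaves a factor $\ell^2$ open even in the coefficient of $\ln(1/\delta)$. We know of no later improvement for general $\ell$.

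The difficulty is that the gaps describe duels against the winner, and the winner is unknown. Duels against other matchings need not reveal these gaps. Moreover, an edge of the winner can lose to its rivals at its own position, so elimination methods for ordinary dueling bandits cannot be run position by position.

Our contributions are the following.

1. We design a search algorithm, SPL-Search, in which a perturbed leader plays against itself and learns a noise scale for each edge. It finds the winner with constant probability in $\tilde O(\gamma^*+\rho^*+m)$ duels, which is always $\tilde O(H_{\rm ver})$ (Theorem 1).
2. We add a polynomial-time verification step and obtain SPL-Cond (Theorem 2), with expected sample complexity
$$O\Big(\rho^*\ln\frac{\ln\rho^*}{\delta}+\gamma^*\ln m+(\rho^*+m)\ln^2m\Big).$$
The coefficient $\rho^*$ is at most $8H_{\rm ver}$, and it can be smaller by a factor of order $\ell^2$.
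3. We prove a lower bound $\Omega(\rho^*\ln(1/\delta))$ for every graph and every sufficiently small vector of winner gaps, on an instance having those gaps (Theorem 3).

### 1.1 Related Works

**Combinatorial pure exploration.** For numerical rewards, Chen et al. (2017) identified $\rho^*$ as the optimal coefficient of $\ln(1/\delta)$. They attained it efficiently for matchings, with an additive term $\tilde O(\rho^*\ln|\mathcal M|)$, where $\mathcal M$ is the decision class. Katz-Samuels et al. (2020) introduced $\gamma^*$. Up to logarithms, they obtained $\gamma^*+\rho^*\ln(1/\delta)+m$ samples without computational efficiency, and $(\gamma^*+\rho^*)\ln(1/\delta)+m$ with it. Theorem 2 attains the first of these rates efficiently, from duels alone. Our refinement step adapts their successive designs. Our separation oracle plays the role of the bicriteria oracle of Chen et al. (2017).

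**Dueling bandit.** The scheme of proposing a winner and then verifying it is due to Karnin (2016). For one position, Maiti et al. (2024) removed the sum over pairs. Saad et al. (2026) went further by exploiting duels between non-winners. Our result gives nothing new for $\ell=1$, and these two papers do not treat the matching structure.

Self-play with a self-bounding analysis appears in Zimmert and Seldin (2021), Saha and Gaillard (2022) and Ito et al. (2025). We use the perturbed leader of Kalai and Vempala (2005) and its smoothed potential (Abernethy et al., 2014). Sampling in proportion to a $2/3$ power also occurs for decoupled bandits (Rouyer and Seldin, 2020). The new ingredient here is a single convex potential in the scores and the noise scales, whose stationarity condition lets the algorithm compete with the unknown optimal sampling design.

## 2 Problem Formulation

We use the model of Chen et al. (2020). A bipartite graph $G$ joins candidates to $\ell$ positions. Its edge set is $E$, with $m=|E|$, and $\mathcal M\neq\emptyset$ is the set of matchings that cover all positions. Let $\chi_M\in\{0,1\}^E$ be the indicator of $M$, and let $M(e)$ be the edge of $M$ at the position of $e$.

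Two edges $e,e'$ at the same position are *comparable*. A duel between them is won by $e$ with unknown probability $p_{e,e'}=1-p_{e',e}$, independently of the past, and $p_{e,e}=1/2$. Put
$$f(M,M')=\frac1\ell\sum_{e\in M}p_{e,M'(e)}=1-f(M',M).$$

**Condorcet winner.** We assume that some $M_*\in\mathcal M$ has $f(M_*,M)>1/2$ for all $M\ne M_*$. An algorithm is *$\delta$-correct* if, on every such instance, it stops almost surely and returns $M_*$ with probability at least $1-\delta$.

We first delete all edges that lie in no member of $\mathcal M$. We then delete each position that has only one edge, together with its candidate. If nothing remains, the problem is solved. Otherwise every edge is used by some matching and avoided by another, and $m\ge2\ell$. We assume this from now on.

Define the *winner gaps* $w$ and the *margins* $g$ by
$$w_e=p_{M_*(e),e}-\tfrac12,\qquad d_M=\chi_M-\chi_{M_*},\qquad g(M)=\langle w,d_M\rangle=\ell\big(f(M_*,M)-\tfrac12\big).$$
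Thus $w$ vanishes on $M_*$ and $g(M)>0$ for $M\neq M_*$. Individual entries of $w$ may be negative.

Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^E$. Products and powers of vectors are taken coordinatewise.

**Definition 1 (Hardness).** With $\lambda$ ranging over positive probability vectors on $E$, let
$$\rho^*=\min_\lambda\max_{M\ne M_*}\frac{\sum_{e\in M\triangle M_*}\lambda_e^{-1}}{g(M)^2},\qquad 
\gamma^*=\inf_\lambda\Big(\mathbb E\max_{M\ne M_*}\frac{\langle\lambda^{-1/2}\xi,d_M\rangle}{g(M)}\Big)^2 .$$

These are the parameters of Katz-Samuels et al. (2020) for the numerical instance with means $-w$. Cauchy–Schwarz gives $\rho^*\ge|M\triangle M_*|^2/g(M)^2$, and $g(M)\le|M\triangle M_*|/4$. Hence
$$\rho^*\ge16,\qquad g(M)\ge2/\sqrt{\rho^*}\quad(M\ne M_*).\tag{1}$$

**Definition 2 (Earlier measures; Chen et al., 2020).** Let
$$\Delta_e=\min_{M:\,e\in M\triangle M_*}\frac{g(M)}{\ell},\qquad \tilde\Delta_e=\min_{M\ni e}\frac{g(M)}{|M\setminus M_*|}\quad(e\notin M_*).$$
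Then $H_{\rm pair}=\sum\max\{\Delta_e,\Delta_{e'}\}^{-2}$, summed over comparable pairs $e\neq e'$, and $H_{\rm ver}=\sum_{e\notin M_*}\tilde\Delta_e^{-2}$. Also, ${\rm width}(G)$ is the largest number of edges in a component of $M\triangle M'$ over $M,M'\in\mathcal M$.

Running times count operations on real numbers and draws of uniform or Gaussian variables. We have not optimized constants or polynomial degrees.

## 3 Efficient Exploration for Condorcet Winner

We describe the search algorithm first, then its oracle, then the verification step with the main theorem, and finally the lower bound. All proofs are in the appendix. Fix
$$R=10^6m,\qquad L=\ln R,\qquad\kappa=R^{-3}.$$

### 3.1 Efficient Search Algorithm: SPL-Search

The algorithm keeps scores $\theta\in\mathbb R^E$ and noise scales $\sigma\in(0,\infty)^E$. Let $h(\theta)=\max_M\langle\theta,\chi_M\rangle$. The *perturbed leader* $X$ is the almost surely unique matching attaining $h(\theta+\sigma\xi)$. Define
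$$v_e=\mathbb E[\xi_e\chi_X(e)],\qquad S(\sigma)=\sum_e\sigma_e^{-2},\qquad F(\theta,\sigma)=\mathbb E\,h(\theta+\sigma\xi)+\tfrac12S(\sigma).$$
The function $F$ is convex, and $\partial F/\partial\sigma_e=v_e-\sigma_e^{-3}$.

**Definition 3 (Balanced scales).** The vector $\sigma$ is *balanced* for $\theta$ if $\sigma\in[4/3,R]^E$ and $|v_e-\sigma_e^{-3}|\le5\kappa$ for all $e$.

The oracle ${\sf Balance}(\theta,\sigma)$ of Section 3.2 returns balanced scales without increasing $F$.

> **Algorithm 1: SPL-Search$(N)$**
> 1. Set $\theta\leftarrow0$ and $\sigma\leftarrow\mathbf 1$.
> 2. Repeat $\lceil NL\rceil$ times:
>    - (a) Set $\sigma\leftarrow{\sf Balance}(\theta,\sigma)$, $S\leftarrow S(\sigma)$, and $q_e\leftarrow\frac12(\sigma_e^{-2}/S+1/m)$ for all $e$.
>    - (b) Draw a perturbed leader $X$ and, independently, an edge $e\sim q$.
>    - (c) If $e\in X$, set $Y=0$. Otherwise duel $e$ against $X(e)$, and set $Y=1$ if $e$ wins and $Y=-1$ if it loses.
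>    - (d) Set $\theta_e\leftarrow\theta_e+Y/(q_e\sqrt{NS})$.
>    - (e) Set $(\theta,\sigma)\leftarrow(1-1/N)(\theta,\sigma)$.
> 3. Return a matching that maximizes $\langle\theta,\chi_M\rangle$.

**Theorem 1 (SPL-Search).** *If*
$$N\ge N_*:=\max\{24mL,\ 1296(\gamma^*+\rho^*L)\},$$
*then SPL-Search$(N)$ returns $M_*$ with probability at least $0.98$, using at most $\lceil NL\rceil$ duels.*

The proof tracks $F(\theta,\sigma)-\langle\theta,\chi_{M_*}\rangle$. Self-play lowers this potential by $2\,\mathbb Eg(X)/\sqrt{NS}$ per step, whatever the duels between non-winners are. Noise raises it by $O(S/N)$. Balancing makes $S^{3/2}$ essentially equal to $\min_\lambda\sum_ev_e\lambda_e^{-1/2}$. Evaluating this expression at the unknown optimal design shows that the gain pays for the noise.

### 3.2 Implementation of Oracle

${\sf Balance}$ is coordinate descent on $F(\theta,\cdot)$. Its derivatives are estimated by simulating perturbed leaders, so it uses no duels.

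**Lemma 1 (Balance).** *There is a randomized "ideal" procedure that, given $\theta$ and $\sigma\in[1,R]^E$, always returns a balanced $\sigma'$ with $F(\theta,\sigma')\le F(\theta,\sigma)$. It has an implementation in time ${\rm poly}(m,\ln(1/\eta))$ that can be coupled to agree with it with probability at least $1-\eta$.*

We always take $\eta=1/(200NL)$.

### 3.3 High Confidence through Verification

Fix a candidate $\hat M$. Given counts $n$, the routine ${\sf Est}(n)$ plays $\lceil n_e\rceil$ fresh duels between $\hat M(e)$ and $e$ for each $e\notin\hat M$. It returns the vector whose $e$-th entry is the winning frequency of $\hat M(e)$ minus $1/2$, with zeros on $\hat M$.

An *exchange* is a set $C=M\setminus\hat M$, where $M\in\mathcal M$ and $M\triangle\hat M$ is nonempty and connected. For a vector $a$, write $a(C)=\sum_{e\in C}a_e$.

**Lemma 2 (Separation).** *There is a ${\rm poly}(m)$-time routine ${\sf Sep}(a,y)$, for real $a$ and positive $y$ on $E\setminus\hat M$, that either returns an exchange $C$ with $a(C)\le4\sqrt{y(C)}$ or passes. If it passes, every exchange has $a(C)>\sqrt{y(C)}$.*

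> **Algorithm 2: SPL-Cond$(\delta)$**
>
> For epochs $i=1,2,\dots$, put $N=24mL\cdot2^i$ and $b=\ln(2i^2/\delta)$, and do the following.
> 1. *Search.* Set $\hat M\leftarrow$ SPL-Search$(N)$.
> 2. *Refine.* Set $\hat w\leftarrow{\sf Est}((2N/m)\mathbf 1)$ and $k=\lceil\log_4m\rceil$. For $t=2^{-k},2^{-k+1},\dots,1$, set
> $$\sigma\leftarrow{\sf Balance}(-t\sqrt N\hat w,\mathbf 1),\qquad n_e\leftarrow\lceil2\cdot48^2t^2N\sigma_e^{-2}\rceil\ \ (e\notin\hat M),\qquad\hat w\leftarrow{\sf Est}(n).$$
> Abandon the epoch if this step would use more than $2\cdot10^6NL$ duels.
> 3. *Allocate.* While ${\sf Sep}(\hat w,2^{10}b\,n^{-1})$ returns an exchange $C$, simultaneously add $n_e^{-1}/\sum_{e'\in C}n_{e'}^{-1}$ to $n_e$ for all $e\in C$. Abandon the epoch if more than $NL$ updates are needed.
> 4. *Test.* Set $\tilde w\leftarrow{\sf Est}(n)$. If ${\sf Sep}(\tilde w,b\,n^{-1})$ passes, return $\hat M$.

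Step 2 learns all margins within a constant factor. Step 3 then raises the counts to what the confidence level requires.

**Theorem 2 (SPL-Cond).** *For every $\delta\in(0,1)$, SPL-Cond is $\delta$-correct, and its number $T$ of duels satisfies*
$$\mathbb E\,T=O\Big(\rho^*\ln\frac{\ln\rho^*}{\delta}+\gamma^*\ln m+(\rho^*+m)\ln^2m\Big).$$
*Its total running time is $T\cdot{\rm poly}(m,\ln T)$.*

The next proposition relates this bound to the earlier measures.

**Proposition 1 (Comparison).**

*(a) Suppose that numbers $r_e>0$, $e\notin M_*$, satisfy $\sum_{e\in M\setminus M_*}r_e\le g(M)$ for all $M$. Let $H=\sum_{e\notin M_*} r_e^{-2}$. Then $\rho^*\le8H$ and $\gamma^*\le16H\ln(2m)$.*

*(b) Part (a) applies with $H=H_{\rm ver}$, and $2m\le H_{\rm ver}\le H_{\rm pair}$.*

*(c) $\gamma^*\le2\rho^*\,{\rm width}(G)\ln m$.*

**Corollary 1.** *SPL-Cond has $\mathbb ET=O\big(H_{\rm ver}(\ln(1/\delta)+\ln^2m+\ln\ln H_{\rm ver})\big)$. For $\delta\le1/2$, a variant returns $M_*$ within $\tilde O(\gamma^*+\rho^*+m)\ln(1/\delta)$ duels with probability at least $1-\delta$.*

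So $H_{\rm pair}$ disappears from the guarantees of both CAR-Parallel and CAR-Cond. On any instance, our $\delta$-free term is at most $O(\ln m)$ times that of CAR-Parallel, and interleaving the two algorithms removes even this loss. The gains can be polynomial in either term.

**Example 1 (Complete graph).** Take $\ell$ candidates, $\ell$ positions, all edges, and $w_e=\varepsilon$ off $M_*$. Every $\Delta_e$ equals $2\varepsilon/\ell$, so $H_{\rm pair}=\Theta(\ell^5/\varepsilon^2)$. Since $H_{\rm ver}=\ell(\ell-1)/\varepsilon^2$, our bound at constant confidence is $\tilde O(\ell^2/\varepsilon^2)$.

Every design gives some edge off $M_*$ weight at most $1/(\ell(\ell-1))$, and that edge lies in a matching of margin $2\varepsilon$. So $\rho^*\ge\ell(\ell-1)/(4\varepsilon^2)$. By Theorem 3, our bound is tight up to logarithms for this family when $\varepsilon\le1/200$.

**Example 2 (Disjoint stars).** Let the positions have disjoint candidate sets, and let $\varepsilon\le1/(8\ell)$. Each of the first $\ell-1$ positions has one edge off $M_*$, with gap $\varepsilon$. The last position has $\ell^3$ such edges, each with gap $\ell\varepsilon$.

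Changing all positions at once shows that $\tilde\Delta_e\le2\varepsilon$ for the latter edges, so $H_{\rm ver}\ge\ell^3/(4\varepsilon^2)$. Proposition 1(a) with $r=w$ gives $\rho^*\le16\ell/\varepsilon^2$. The coefficient of $\ln(1/\delta)$ therefore improves by a factor $\Omega(\ell^2)$.

### 3.4 Lower Bound

**Theorem 3 (Condorcet lower bound).** *Fix any $G$, any $M_*\in\mathcal M$, and any $w\in[-1/8,1/8]^E$ that vanishes on $M_*$ and has $\langle w,d_M\rangle>0$ for all $M\ne M_*$. The instance $p_{e,e'}=\frac12+w_{e'}-w_e$ has Condorcet winner $M_*$ and winner gaps $w$. For $\delta\le0.1$, every $\delta$-correct algorithm satisfies on this instance*
$$\mathbb E\,T\ge\frac{\rho^*-1040m}{160}\,\ln\frac1{2.4\delta}.$$

The bound is $\Omega(\rho^*\ln(1/\delta))$ when $\rho^*\ge2080m$. This holds for all sufficiently small $w$, because $\rho^*\ge4/\|w\|_\infty^2$ by the argument for (1).

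In that range, no upper bound determined by $(G,M_*,w)$ can improve our coefficient of $\ln(1/\delta)$ by more than a universal constant. The Condorcet upper bounds of Chen et al. (2020) are of this kind. By Proposition 1(c), on graphs of bounded width the whole bound of Theorem 2 is then tight up to logarithms, for every $\delta\le0.1$.

## 4 Conclusion and Future Work

We have shown that a Condorcet matching can be identified in polynomial time at the Gaussian-width rate known for numerical rewards. Neither transitivity nor a sum over pairs is needed.

Two questions remain. First, our coefficient is optimal given the winner gaps, but not for every preference matrix. Duels between non-winners can help, as Karnin (2016) and Saad et al. (2026) show for one position, and we do not know how to exploit them efficiently for matchings. Second, we have not proved that the term $\gamma^*$ is necessary on graphs of large width.

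# Appendix

## A Preliminaries

### A.1 Standard inequalities

The first three facts are in Boucheron et al. (2013).

- **Gaussian concentration.** If $\Psi$ is $K$-Lipschitz, then $\Pr[\Psi(\xi)>\mathbb E\Psi(\xi)+u]\le e^{-u^2/(2K^2)}$ for $u>0$.
- **Gaussian maxima.** The maximum of $J$ centered Gaussians of variance at most $V$ has mean at most $\sqrt{2V\ln J}$.
- **Hoeffding's inequality.** A sum of independent variables with ranges of lengths $c_j$ exceeds its mean by $u>0$ with probability at most $\exp(-2u^2/\sum_j c_j^2)$.
- **Change of measure** (Kaufmann et al., 2016, Lemma 1). Let $p,p'$ have different Condorcet winners and let $\delta\le0.1$. If a $\delta$-correct algorithm plays the pair $\{e,e'\}$ a total of $T_{e,e'}$ times, then $\sum_{\{e,e'\}}\mathbb E_p[T_{e,e'}]\,{\rm kl}(p_{e,e'},p'_{e,e'})\ge\ln\frac1{2.4\delta}$.

We also need a standard symmetrization argument.

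**Lemma 3.** *Let $\Psi:\mathbb R^E\to\mathbb R$ be convex and Lipschitz. Then $\mathbb E\Psi(s\xi)$ is nondecreasing in each $s_e\ge0$. Suppose that $\zeta$ has independent coordinates, and that each $\zeta_e$ is either zero or a centered average of at least $2/s_e^2$ i.i.d. Bernoulli variables. Then $\mathbb E\Psi(\zeta)\le\mathbb E\Psi(s\xi)$.*

*Proof.* The expectation is even and convex in $s_e$, which gives the first claim.

For the second, replace each centered Bernoulli variable $B-\mathbb EB$ in three steps, none of which decreases $\mathbb E\Psi$.

1. Replace it by $B-B'$, with $B'$ an independent copy. This is Jensen's inequality.
2. Replace $B-B'$ by a uniform sign. This is valid because $B-B'$ is distributed as such a sign times an independent variable in $\{0,1\}$.
3. Replace the sign by $\sqrt{\pi/2}$ times a standard Gaussian. This is Jensen's inequality conditional on the sign of the Gaussian.

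Since $\pi/2\le2$, the first claim finishes the proof. ∎

### A.2 A reference design

For $\sigma\ge0$ and $c\ge0$, put
$$W(\sigma,c)=\mathbb E\max_{M\in\mathcal M}\big[\langle\sigma\xi,d_M\rangle-c\,g(M)\big].$$
This is nonnegative, nonincreasing in $c$, and positively homogeneous in $(\sigma,c)$. Let $z=9\sqrt{\gamma^*+\rho^*L}$, so that $N\ge N_*$ implies $\sqrt N\ge4z$.

**Lemma 4.** *There is a probability vector $\lambda$ with $\lambda_e\ge1/(3m)$ for all $e$ and $W(\lambda^{-1/2},z)\le1/R$.*

*Proof.* Let $\lambda$ be the average of three designs: the uniform one, one attaining $\rho^*$, and one whose value in the definition of $\gamma^*$ is at most $\gamma^*+\rho^*$. Let
$$Z=\max_{M\ne M_*}\langle\lambda^{-1/2}\xi,d_M\rangle/g(M).$$
By Lemma 3, $\mathbb EZ\le\sqrt{3(\gamma^*+\rho^*)}\le z/3$. Also, $Z$ is $\sqrt{3\rho^*}$-Lipschitz in $\xi$. Since $2z/3\ge6\sqrt{\rho^*L}$, Gaussian concentration gives $\Pr[Z>z]\le R^{-6}$.

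The maximum defining $W(\lambda^{-1/2},z)$ is zero when $Z\le z$, and it is always at most $\sqrt{3m}\,\|\xi\|_1$. By Cauchy–Schwarz, its mean is at most $\sqrt{3m}\cdot m\cdot R^{-3}\le1/R$. ∎

## B Omitted Proofs in Section 3

### B.1 Details for the oracles

Let $\varphi\le0.4$ be the standard Gaussian density. Fix $e$ and condition on the other coordinates of $\xi$. Let $h_0$ be the largest perturbed weight of a matching avoiding $e$. Let $h_1$ be the largest perturbed weight of $M\setminus\{e\}$ over $M\ni e$. With $\tau_e=(h_0-h_1-\theta_e)/\sigma_e$, we have for every real $y$
$$h(\theta+y\sigma_e\mathbf 1_e+\sigma\xi)=h_0+\sigma_e(\xi_e+y-\tau_e)_+ .\tag{2}$$
Consequently $v_e=\mathbb E\varphi(\tau_e)\in(0,0.4]$ and $\partial v_e/\partial\sigma_e=\mathbb E[\tau_e^2\varphi(\tau_e)]/\sigma_e\le1/\sigma_e$. So $\partial^2F/\partial\sigma_e^2\le4$ whenever $\sigma_e\ge1$.

*Proof of Lemma 1.* Estimate every derivative $v_e-\sigma_e^{-3}$ to within $\kappa$. If some estimate exceeds $4\kappa$ in absolute value, move that one coordinate by $\kappa$ against the sign of the estimate, and repeat. Otherwise stop. The ideal procedure replaces any estimate whose error exceeds $\kappa$ by the true value.

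In the ideal procedure, a move happens only when the true derivative has the estimated sign and absolute value above $3\kappa$. So $\sigma_e$ decreases only if $\sigma_e^{-3}<0.4$, which implies $\sigma_e>4/3$. It increases only if $\sigma_e^{-3}>3\kappa$, which implies $\sigma_e<0.7R$. Hence $\sigma$ stays in $[1,R]^E$.

Each move lowers $F$ by at least $3\kappa^2-2\kappa^2=\kappa^2$. On this box $h(\theta)\le F\le h(\theta)+mR$, so there are at most $mR^7$ moves. At termination all derivatives are at most $5\kappa$ in absolute value. In particular $\sigma_e^{-3}\le0.41$, so $\sigma_e\ge4/3$.

The variable $\xi_e\chi_X(e)$ has variance at most $1$, and one maximum-weight matching computation samples it. A median of means of $O(\kappa^{-2}\ln(R/\eta))$ samples per estimate makes all estimates accurate with probability at least $1-\eta$. If the implementation leaves the box, exceeds $mR^7$ moves, or stops with a coordinate below $4/3$, it returns $2\cdot\mathbf 1$. ∎

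*Proof of Lemma 2.* Build a directed multigraph whose nodes are the positions and one extra node $0$. An edge $e\notin\hat M$ at position $j$ gives an arc with weights $a_e,y_e$. This arc goes from $j$ to the position that holds the candidate of $e$ in $\hat M$, or to $0$ if that candidate is unmatched. Add arcs with zero weights from $0$ to every position. Simple directed cycles correspond exactly to exchanges, and each has at most $K=\ell+1$ arcs.

If Bellman–Ford finds a cycle with negative $a$-weight, return it. Otherwise node potentials give arc weights $a'\ge0$ with the same cycle sums as $a$.

Try every scale $B=2^j\sqrt{y_e}$, for $e\notin\hat M$ and $0\le j\le\lceil\log_2\ell\rceil$. Give each arc the positive integer length $\lfloor Ka'/B\rfloor+1$. Dynamic programming over the start node, current node and length finds a closed walk of length at most $2K$ with largest $y$-weight.

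Suppose this weight exceeds $B^2/4$. The $a$-weight of the walk is at most $2B$. Decompose the walk into simple cycles $C_1,C_2,\dots$. Since all $a(C_i)\ge0$,
$$\sum_ia(C_i)^2\le4B^2<16\sum_iy(C_i).$$
So some $C_i$ has $a(C_i)\le4\sqrt{y(C_i)}$, and we return it. If no scale yields such a walk, pass.

Finally, suppose an exchange has $0\le a(C)\le\sqrt{y(C)}$. Taking $e\in C$ with largest $y_e$ shows that some scale satisfies $\sqrt{y(C)}\le B<2\sqrt{y(C)}$. At that scale the cycle has length at most $2K$ and $y(C)>B^2/4$, so the routine does not pass. ∎

An epoch calls ${\sf Balance}$ at most $2NL$ times. It therefore agrees with its ideal version with probability at least $0.99$. Sections B.2 and B.3 analyze the ideal version with $N\ge N_*$, using the design $\lambda$ of Lemma 4.

### B.2 Proof of Theorem 1

Define
$$U(\theta,\sigma)=\mathbb E\max_M\langle\theta+\sigma\xi,d_M\rangle\ge0,\qquad D=U+\tfrac12S=F-\langle\theta,\chi_{M_*}\rangle.$$
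Step (a) never increases $D$.

**Lemma 5 (Drift).** *Condition on the state $(\theta,\sigma)$ after step (a). Let $D$ be its potential, and let $D^+$ be the potential after step (e). Then*
$$\mathbb ED^+\le(1-1/N)D+10^{-3}/N.$$

*Proof.* Write $x=\mathbb E\chi_X$ and $\bar g=\mathbb Eg(X)\ge0$. Step (d) adds $Ya_e\sigma_e$ to $\theta_e$, where $a_e=1/(\sigma_eq_e\sqrt{NS})$. The inequalities $q_e^2\ge\sigma_e^{-2}/(Sm)$ and $q_e\ge\sigma_e^{-2}/(2S)$ give
$$a_e^2\le\frac mN\le\frac1{24L},\qquad q_ea_e^2\le\frac2N.\tag{3}$$
Let $\psi_e(y)=U(\theta+y\sigma_e\mathbf 1_e,\sigma)$. By (2),
$$\psi_e'(0)=\sigma_e(x_e-\chi_{M_*}(e)),\qquad\psi_e''(y)=\sigma_e\,\mathbb E\varphi(\tau_e-y).$$
We expand $\psi_e(Ya_e)$ to second order.

*First-order term.* Let $\mu(X)_e=2p_{e,X(e)}-1$, the mean of $Y$ given $X$ and $e$. For every matching $M$,
$$\langle\mu(X),\chi_M\rangle=2\ell\big(f(M,X)-\tfrac12\big).$$
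For $M=M_*$ this equals $2g(X)$. For an independent copy $M=X'$ of $X$ it has mean zero, because $f(X',X)+f(X,X')=1$. So the expected first-order change of $U$ is
$$\frac{\langle\mathbb E\mu(X),\,x-\chi_{M_*}\rangle}{\sqrt{NS}}=-\frac{2\bar g}{\sqrt{NS}}.$$

*Second-order term.* Let $|y|\le(24L)^{-1/2}$. If $\varphi(\tau-y)>\kappa$, then $|\tau-y|\le\sqrt{6L}$, and
$$\varphi(\tau-y)/\varphi(\tau)=\exp\big(y(\tau-y)+y^2/2\big)\le e^{1/2+1/48}<2.$$
Thus $\varphi(\tau-y)\le2\varphi(\tau)+\kappa$ for every $\tau$. Since $\sigma$ is balanced,
$$\psi_e''(y)\le\sigma_e(2v_e+\kappa)\le2\sigma_e^{-2}+11R^{-2}.$$
By (3), the expected Taylor remainder is at most $(2S+11mR^{-2})/N$.

*Shrinking.* Put $\alpha=1-1/N$. Step (e) multiplies $U$ by $\alpha$, and multiplies $S$ by $\alpha^{-2}\le\alpha(1+4/N)$. Altogether,
$$\mathbb ED^+\le\alpha\Big[D+\frac1N\Big(4S-2\bar g\sqrt{N/S}+11mR^{-2}\Big)\Big].\tag{4}$$

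*Comparison with the reference design.* Apply Hölder's inequality to $S=\sum_e(\sigma_e^{-3}\lambda_e^{-1/2})^{2/3}\lambda_e^{1/3}$, then use balance and Lemma 4:
$$\begin{aligned}S^{3/2}&\le\sum_e\sigma_e^{-3}\lambda_e^{-1/2}\le\sum_ev_e\lambda_e^{-1/2}+5\kappa m\sqrt{3m}\\&\le\mathbb E\langle\lambda^{-1/2}\xi,d_X\rangle+1/R\\&\le z\bar g+W(\lambda^{-1/2},z)+1/R\le z\bar g+10^{-6}.\end{aligned}$$
Here $\xi$ is the vector that defines $X$.

If $S\ge2\cdot10^{-4}$, this gives $z\bar g\ge S^{3/2}/2$, and hence $2\bar g\sqrt{N/S}\ge S\sqrt N/z\ge4S$. Otherwise $4S<8\cdot10^{-4}$. In both cases the inner parenthesis in (4) is at most $10^{-3}$. ∎

Initially $D\le0.4m+0.5m\le m$. Iterating Lemma 5, the final state satisfies $\mathbb ED\le me^{-L}+10^{-3}\le0.002$.

If the algorithm returns $M\ne M_*$, then $\langle\theta,d_M\rangle\ge0$. Since $\sigma\ge\mathbf 1$ and $|M\triangle M_*|\ge2$,
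$$D\ge U\ge\mathbb E\langle\sigma\xi,d_M\rangle_+\ge1/\sqrt\pi>1/2.$$
By Markov's inequality this has probability at most $0.004$. Adding the coupling error $0.01$ proves Theorem 1. ∎

### B.3 Details of the verification algorithm

In this section assume $\hat M=M_*$. Call a vector $u$ *good* if $g(M)/4\le\langle u,d_M\rangle\le2g(M)$ for all $M$.

**Lemma 6 (Refinement).** *With probability at least $0.98$, Step 2 stays within its budget, its final $\hat w$ is good, and $\tilde w$ is good if Step 4 is reached.*

*Proof.* We analyze Step 2 without its budget. Define
$${\rm err}(u)=\sqrt N\max_M\big(|\langle u-w,d_M\rangle|-g(M)/2\big)\ge0 .$$

Consider the stage with parameter $t$, and condition on the incoming estimate $\hat w$. Put $\epsilon={\rm err}(\hat w)$, $\Lambda=t\sqrt N$ and $\theta=-\Lambda\hat w$. By the definition of ${\rm err}$, every $\sigma'>0$ satisfies
$$W(\sigma',3\Lambda/2)-t\epsilon\le U(\theta,\sigma')\le W(\sigma',\Lambda/2)+t\epsilon.\tag{5}$$

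Let $\sigma^\circ=t\lambda^{-1/2}\in(0,R]^E$. Then $S(\sigma^\circ)=t^{-2}$ and $W(\sigma^\circ,\Lambda/2)=tW(\lambda^{-1/2},\sqrt N/2)\le1/R$. The returned $\sigma$ is balanced, so convexity of $F(\theta,\cdot)$ and (5) give
$$D(\theta,\sigma)\le D(\theta,\sigma^\circ)+5\kappa mR\le t\epsilon+\tfrac12t^{-2}+\frac1R+\frac{5m}{R^2}\le t\epsilon+t^{-2}.$$
Using (5) again, we obtain
$$S(\sigma)\le2(t\epsilon+t^{-2}),\qquad W(\sigma,3\Lambda/2)\le2t\epsilon+t^{-2}.\tag{6}$$

Let $u$ be any fresh estimate whose counts are at least the counts $n$ of this stage. Bound ${\rm err}(u)$ by the sum of its two one-sided versions, each of which is nonnegative. Apply Lemma 3 with $s=\sigma/(48\Lambda)$. Conditionally on everything before $u$ is drawn,
$$\mathbb E\,{\rm err}(u)\le2\sqrt N\,W(s,1/2)=\frac{W(\sigma,24\Lambda)}{24t}\le\frac{2\epsilon+t^{-3}}{24}.\tag{7}$$

The initial uniform estimate has $\mathbb E\,{\rm err}(\hat w)\le\sqrt N\,\mathbb E\|\hat w-w\|_1\le m^{3/2}\le8^k$. By (7), $\mathbb E\epsilon\le t^{-3}$ implies $\mathbb E\,{\rm err}(u)\le(2t)^{-3}$. So by induction $\mathbb E\epsilon\le t^{-3}$ at every stage.

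At $t=1$, inequality (7) applies to the final $\hat w$. It also applies to $\tilde w$, because Step 3 only raises the counts. Each of them therefore has ${\rm err}>50$ with probability at most $1/400$. By (1), $\sqrt N g(M)\ge72\sqrt L>200$ for $M\ne M_*$, so any vector with ${\rm err}\le50$ is good.

By (6), one stage uses at most $m+2\cdot48^2t^2N\,\mathbb ES(\sigma)\le m+18432N$ duels in expectation. There are $k+1\le L$ stages. Including the initial estimate, Step 2 uses at most $2\cdot10^4NL$ duels in expectation. It exceeds its budget with probability at most $0.01$. ∎

**Lemma 7 (Allocation).** *If $\hat w$ is good, Step 3 needs at most $2^{20}b\rho^*$ updates. If Step 4 is then reached and $\tilde w$ is good, the test passes.*

*Proof.* Let $\lambda^\rho$ attain $\rho^*$, and put $n^\circ=2^{19}b\rho^*\lambda^\rho$. An exchange $C=M\setminus M_*$ returned in Step 3 satisfies
$$g(M)/4\le\hat w(C)\le128\Big(b\sum_{e\in C}n_e^{-1}\Big)^{1/2}.$$
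Therefore
$$\sum_{e\in C}\frac1{n_e}\ge\frac{g(M)^2}{2^{18}b}\ge2\sum_{e\in C}\frac1{n^\circ_e}.$$
So the edges with $n_e\ge n_e^\circ$ contribute at most half of the left side.

Each update adds total mass $1$, and at least half of it goes to edges with $n_e<n_e^\circ$. An edge starts with $n_e\ge1$ and gains at most $1$ per update. It thus receives at most $n_e^\circ$ in total from updates made while $n_e<n_e^\circ$. The number of updates is at most $2\sum_en_e^\circ=2^{20}b\rho^*$.

When Step 3 ends, every exchange satisfies
$$\tilde w(C)\ge\hat w(C)/8>4\Big(b\sum_{e\in C}n_e^{-1}\Big)^{1/2}.$$
By Lemma 2, the call in Step 4 cannot return an exchange, so it passes. ∎

### B.4 Proof of Theorem 2

**Correctness.** Condition on the history before Step 4 of epoch $i$, and suppose $\hat M\ne M_*$. Then
$$\mathbb E\,\tilde w(M_*\setminus\hat M)=\ell\big(f(\hat M,M_*)-\tfrac12\big)<0.$$
The set $M_*\setminus\hat M$ is a disjoint union of exchanges, one for each component of $M_*\triangle\hat M$. So some exchange $C$, fixed by the history, has $\mathbb E\tilde w(C)<0$.

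The test passes only if $\tilde w(C)>(b\sum_{e\in C}n_e^{-1})^{1/2}$. By Hoeffding's inequality this has probability at most $e^{-2b}\le\delta/(2i^2)$. The sum over all epochs is less than $\delta$.

**Sample complexity.** Write $N_i,b_i$ for the parameters of epoch $i$. The budgets ensure that this epoch always uses $O(N_iL)$ duels.

Suppose $N_i\ge N_*$ and $N_iL\ge2^{20}b_i\rho^*$. By the coupling, Section B.2, and Lemmas 6 and 7, the epoch returns with probability at least $1-0.01-0.004-0.02>3/4$. This holds whatever happened in earlier epochs.

Since $i\le\log_2(N_iL)$, both conditions hold whenever
$$N_iL\ge N_*L+c\rho^*\ln\frac{\ln\rho^*}{\delta},$$
for a universal constant $c$. Let $i_0$ be the first such epoch. Epoch $i_0+j$ is reached with probability at most $4^{-j}$, and it costs $O(2^jN_{i_0}L)$. So the algorithm stops almost surely, and $\mathbb ET=O(N_{i_0}L)$. Substituting $N_*$ and $L=O(\ln m)$ gives the stated bound.

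**Running time.** An epoch makes $O(NL)$ oracle calls, each in time ${\rm poly}(m,\ln N)$. The first estimate in its Step 2 uses at least $(m-\ell)\cdot2N/m\ge N$ duels. The total time is therefore $T\cdot{\rm poly}(m,\ln T)$. ∎

### B.5 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* (a) For $e\in M_*$, let $r_e$ be the smallest value of $r$ on the other edges at its position. Then $H'=\sum_{e\in E}r_e^{-2}\le2H$ and $\sum_{e\in M\triangle M_*}r_e\le2g(M)$. The design $\lambda_e=r_e^{-2}/H'$ thus satisfies
$$\|\lambda^{-1/2}d_M\|_1\le\sqrt{8H}\,g(M).$$
This gives $\rho^*\le8H$ and $\gamma^*\le8H(\mathbb E\|\xi\|_\infty)^2\le16H\ln(2m)$.

(b) Each $e\in M\setminus M_*$ has $\tilde\Delta_e\le g(M)/|M\setminus M_*|\le1/2$. So $r=\tilde\Delta$ is admissible in (a), and $H_{\rm ver}\ge4(m-\ell)\ge2m$. Moreover $\Delta_{M_*(e)}\le\Delta_e\le\tilde\Delta_e$ for $e\notin M_*$. The pairs $\{e,M_*(e)\}$ alone therefore contribute at least $H_{\rm ver}$ to $H_{\rm pair}$.

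(c) Take a design attaining $\rho^*$. Both $d_M$ and $g(M)$ are additive over the components of $M\triangle M_*$, and each component has positive margin. So the maximum in the definition of $\gamma^*$ is attained at a connected difference. There are at most $m^{{\rm width}(G)}$ of these, and each gives a centered Gaussian of variance at most $\rho^*$. The bound on Gaussian maxima finishes the proof. ∎

*Proof of Corollary 1.* The first claim follows from Theorem 2 and Proposition 1.

For the second, run $\lceil8\ln(1/\delta)\rceil$ independent copies of SPL-Cond$(1/8)$, giving them one duel at a time in rotation. Stop when more than half have returned the same matching. By Markov's inequality, each copy returns $M_*$ within eight times its expected cost with probability at least $3/4$. By Hoeffding's inequality, more than half do so with probability at least $1-\delta$. ∎

### B.6 Proof of Theorem 3

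We adapt the change-of-measure argument of Chen et al. (2017). For an instance of the form $p_{e,e'}=\frac12+u_{e'}-u_e$,
$$\ell\big(f(M,M')-\tfrac12\big)=\langle u,\chi_{M'}-\chi_M\rangle.$$
So a matching is the Condorcet winner exactly when it is the unique minimizer of $\langle u,\chi_M\rangle$. Taking $u=w$ gives the first assertion.

Let $\beta=\ln\frac1{2.4\delta}$, and assume $\mathbb ET<\infty$. Let $n_e$ be $13\beta$ plus the expected number of duels involving $e$. Then $\sum_en_e=2\mathbb ET+13\beta m$. Fix $M\ne M_*$ and let $V=\sum_{e\in M\triangle M_*}1/n_e$. We claim that
$$V\le80g(M)^2/\beta.\tag{8}$$

Suppose not, and put $y_e=2g(M)d_M(e)/(n_eV)$. Then
$$\langle w-y,d_M\rangle=-g(M)<0,\qquad\sum_en_ey_e^2=\frac{4g(M)^2}{V}<\frac\beta{20}.$$
Perturb $y$ slightly, so that $w-y$ has a unique minimizing matching and both strict inequalities persist. This minimizer is not $M_*$.

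Since $n_e\ge13\beta$, we have $|y_e|<1/16$. So the instance $p'$ defined by $u=w-y$ has all its probabilities in $[1/8,7/8]$, and
$${\rm kl}(p_{e,e'},p'_{e,e'})\le\frac{(y_e-y_{e'})^2}{p'_{e,e'}(1-p'_{e,e'})}\le19(y_e^2+y_{e'}^2).$$
The change-of-measure inequality now gives $\beta\le19\sum_en_ey_e^2<\beta$, a contradiction. This proves (8).

Finally, use $\lambda=n/\sum_en_e$ in the definition of $\rho^*$. By (8),
$$\rho^*\le\frac{80}{\beta}\big(2\mathbb ET+13\beta m\big),$$
which rearranges to the stated bound. ∎
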